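# Running Times and Cutoffs of Well-Structured Broadcast Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverability in a well-structured broadcast network asks whether some number of nodes can cover a configuration. We fix the process and ask how much $N$ nodes can do. A network of $N$ processes with $d$ counters has $dN$ counters, so the general bounds on its running time are Ackermannian in $N$.

Consider a well-structured process with $m$ messages and $d$ counters whose sum grows by at most a constant per step. We prove that if its reconfigurable networks of all sizes terminate, then $N$ nodes make at most $F_{md+1}(O(N))$ broadcasts, where $F_k$ is the $k$th fast-growing function. Vector addition systems with states (VASS) attain this level. For arbitrary VASS processes under reconfiguration, the same function is a threshold: if $N$ nodes can push a counter beyond it, then some fixed network makes that counter unbounded. In this setting we also decide whether a fixed number of nodes covers everything that is coverable.

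For static topologies we consider VASS processes that never block a broadcast. If such a process terminates on all cliques, or on all 3-path-bounded graphs, then its running time there has a primitive recursive bound. This fails for 4-path-bounded graphs.

## 1 Introduction

The theory of well-structured transition systems [1, 12] gives quantitative bounds as well as decision procedures. A run of a terminating system is a bad sequence for the underlying ordering, and the lengths of such sequences are well understood. For systems with $k$ counters and bounded increments, they lie at level $k$ of the fast-growing hierarchy [11].

In a broadcast network, identical anonymous processes occupy the vertices of a graph and send messages to their neighbours. For finite-state processes, coverability is undecidable in general [8]. It is decidable on path-bounded graphs [8], on cliques [9], and when links can be reconfigured [7]. Balasubramanian [2] studied these settings for processes that are themselves well-structured, such as VASS.

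Infinite-state processes raise a question that is trivial for finite-state ones. With finitely many states, a fixed network covers all coverable states, and a terminating network of $N$ nodes stops after at most exponentially many steps. With counters, every additional node may allow larger values and longer runs. It also adds $d$ dimensions to the system, so the bound of [11] lies at level $dN$. Can a single anonymous process really turn additional nodes into additional levels?

In this paper we show that the answer depends on the semantics.

- **Reconfiguration.** For counter processes with $d$ counters and $m$ messages that terminate in networks of every size, the worst-case running time is $F_{md+1}(\Theta(N))$ (Theorems 11 and 13). The upper bound allows resets and transfers.
- **Cutoffs.** For VASS processes under reconfiguration, we remove the termination assumption. A quantity such as a counter value or the number of broadcasts of a message is either unbounded in some fixed network or at most $F_{md+1}(O(N))$. It is decidable whether one network covers all coverable configurations (Theorem 17).
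- **Static topologies.** For VASS processes that never block a broadcast and terminate on the class considered, the running time on cliques has a primitive recursive bound. The same statement holds for $k$-path-bounded graphs exactly when $k\le 3$ (Theorems 22 and 26).

To our knowledge this question has not been studied before. The closest results on reconfigurable networks concern finite-state processes: Bertrand, Bouyer and Majumdar [4] bound the size and length of covering executions, and Chini, Meyer and Saivasan [6] decide liveness. Our elimination of messages is related to the greatest fixed point in [6], and our use of independent groups of nodes comes from [2, 7]. Schmitz and Schnoebelen [18] study long runs of finite-state broadcast protocols that create processes. Balasubramanian and Schmidt [3] determine the complexity of coverability on bounded-depth topologies, with a finite-state protocol as input.

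The running time of a single VASS has been analysed through linear ranking functions and decompositions into strongly connected components [5, 15]. Dimension arguments bound the depth of such decompositions [5, 16]. We use this method on cliques, where the new step is a bound on the depth that is independent of $N$. That step relies on symmetry, whose effect on the VASS reachability problem was studied by Kamiński and Lasota [13].

## 2 Well-structured broadcast networks

This section recalls the model of [2], defines running times and cutoffs, and collects the bounds on bad sequences that we need.

### 2.1 Processes and networks

Fix an alphabet $\Sigma$ of $m\ge1$ letters. The action $!!a$ broadcasts $a$, and the action $??a$ receives it. A sequence $s_1,s_2,\dots$ in a quasi-order is *bad* if there are no $i<j$ with $s_i\le s_j$. A *well-quasi-order* (wqo) is a quasi-order with no infinite bad sequence.

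**Definition 1.** A *process* is a finitely branching transition system, labelled by actions, with a finite nonempty set of initial configurations and a wqo $\le$ on its set $S$ of configurations. We require *compatibility*: if $s\le t$ and $s\xrightarrow{\alpha}s'$, then $t\xrightarrow{\alpha}t'$ for some $t'\ge s'$.

A *local run* is a finite path from an initial configuration. It *covers* every configuration below its last one. A *loop at $s$* is a path from $s$ to some $s'\ge s$.

**Definition 2.** A *counter process* of dimension $d\ge1$ is a process with $S=Q\times\mathbb N^d$ for a finite set $Q$, such that:

- the order is equality on $Q$ and componentwise on $\mathbb N^d$;
- a transition increases the sum $\|s\|$ of the counters by at most a constant $C$.

A *VASS process* is a counter process given by finitely many rules $(q,\alpha,u,q')$ with $u\in\mathbb Z^d$. Such a rule leads from $(q,x)$ to $(q',x+u)$ whenever $x+u\ge0$. Its counters are initially zero.

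VASS with resets or transfers are also counter processes.

**Definition 3.** In the *static network* on a finite graph $G$, every node starts in an initial configuration. In one step, some node takes a transition $!!a$ and each of its neighbours takes a transition $??a$. In the *reconfigurable network* with $N$ nodes, the receivers of each broadcast may be any set of other nodes able to receive it.

The second description is the reconfiguration semantics of [2] with the changes of links left implicit. Thus the length of a run counts only broadcasts.

Let $T_G$ and $T_{\rm rec}(N)$ be the suprema of the lengths of runs in these two networks. For a class $\mathcal C$, let $T_{\mathcal C}(N)$ be the maximum of $T_G$ over its members with at most $N$ nodes. The process *terminates on $\mathcal C$*, or *terminates under reconfiguration*, if none of the corresponding networks has an infinite run. By König's lemma, this means that $T_{\mathcal C}(N)$, respectively $T_{\rm rec}(N)$, is finite for every $N$.

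Let $\mathrm{Cov}(N)$ be the set of configurations covered by some node in some reconfigurable run with $N$ nodes. These sets increase with $N$, and we write $\mathrm{Cov}$ for their union. A *cutoff* is an $N$ with $\mathrm{Cov}(N)=\mathrm{Cov}$.

**Example 4.** Suppose that a node either broadcasts $a$ once and stops, or counts the letters $a$ that it receives. Every counter value is coverable, but the value $n$ needs $n+1$ nodes. There is no cutoff.

### 2.2 Lengths of bad sequences

The fast-growing functions are $F_0(x)=x+1$ and $F_{k+1}(x)=F_k^{x+1}(x)$, where the exponent denotes iteration. Each $F_k$ is primitive recursive, while $x\mapsto F_x(x)$ has no primitive recursive bound. We have
$$F_k^{y}(x)\le F_{k+1}(\max(x,y)).\tag{1}$$

A function has *level 1* if it is bounded by a polynomial. It has *level $\ell\ge2$* if it is bounded by a fixed iterate of $F_\ell$. We always take bounding functions to be increasing and to satisfy $g(x)>x$.

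Each level is contained in the next and is closed under sums, products and composition. If $g$ has level $\ell$ and $\psi$ has level $\ell+1$, then $x\mapsto g^{\psi(x)}(x)$ has level $\ell+1$. This follows from (1) when $\ell\ge2$. When $\ell=1$, it holds because iterating a polynomial gives at most doubly exponential growth.

The next two lemmas are versions of standard arguments [11]. We include proofs because the dependence on $p$ matters.

**Lemma 5.** *Let $k\ge1$ and let $\psi$ have level $\ell$. There is a function $h$ of level $\ell+k-1$ with the following property for all $p,n$. If $r_0>\dots>r_L$ is lexicographically decreasing in $\{0,\dots,p\}\times\mathbb N^k$, and the entries of $r_t$ are at most $\psi(n+t)$, then $n+L<h^{p+1}(n)$.*

*Proof.* Put $h_0(x)=x+1$ and $h_{j+1}(x)=h_j^{\psi(x)+1}(x)$. For $j\ge1$, the function $h_j$ has level $\ell+j-1$.

We claim that if $r_t,\dots,r_{t'}$ differ only in their last $j$ entries, then $n+t'<h_j(n+t)$. For $j=0$ we have $t=t'$. For $j+1$, the first of these entries never increases and takes at most $\psi(n+t)+1$ values. Apply the claim for $j$ successively to the blocks on which it is constant.

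Take $h=h_k$ and argue in the same way for the first entry, which takes at most $p+1$ values. ∎

**Lemma 6.** *Let $\Gamma$ have $p$ elements, ordered by equality. To each finite bad sequence $\sigma$ in $\Gamma\times\mathbb N^d$ one can assign a vector $\rho(\sigma)\in\{0,\dots,p\}\times\mathbb N^d$ that decreases lexicographically whenever $\sigma$ is extended. Its entries are at most $p+\sum_{s\in\sigma}\|s\|$.*

*Proof.* A *box* is a set $\{\gamma\}\times I_1\times\dots\times I_d$ in which each $I_j$ is a singleton or $\mathbb N$. Its dimension is the number of factors $\mathbb N$. We maintain a list of boxes covering all elements that are not above a term of $\sigma$, starting with the $p$ boxes of dimension $d$.

When $(\gamma,x)$ is appended, take the first box containing it. Replace that box by all boxes obtained by fixing one of its free coordinates $j$ to a value below $x_j$. This preserves the covering property. There are at most $\|x\|$ new boxes, and their dimension is smaller by one.

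Let $\rho(\sigma)$ list the numbers of boxes of dimensions $d,d-1,\dots,0$. ∎

In the next lemma, the number of nodes affects the argument of the bound but not its level.

**Lemma 7.** *Fix $k,d\ge1$, a finite set $\Gamma$ and a function $\psi$ of level $\ell$. If $\ell=k=d=1$, assume that $\psi$ is linear. Consider a sequence of events*
$$(b_t,v_t,s_t)\in\{1,\dots,k\}\times\{1,\dots,N\}\times(\Gamma\times\mathbb N^d),\qquad 1\le t\le L,$$
*with $\|s_t\|\le\psi(t)$. Suppose that whenever $t<t'$, $b_t=b_{t'}$, $v_t=v_{t'}$ and $s_t\le s_{t'}$, some $t''$ strictly between $t$ and $t'$ has $b_{t''}>b_t$. Then*
$$L<\psi(L)<F_{\ell+kd}(cN),$$
*where $c$ is independent of $N$ and of the sequence.*

*Proof.* Put $p=N|\Gamma|$. Among the first $t$ events, consider those with $b=i$ that come after every event with $b>i$. Let $\sigma_i(t)$ be the sequence of their pairs $(v,s)$. By hypothesis, it is bad in $(\{1,\dots,N\}\times\Gamma)\times\mathbb N^d$.

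An event with $b=i$ extends $\sigma_i$ and leaves $\sigma_j$ unchanged for $j>i$. Hence the concatenation
$$\rho(\sigma_k(t))\cdots\rho(\sigma_1(t))$$
decreases lexicographically with $t$.

At each of the $k-1$ junctions, replace the last entry $e$ of one vector and the first entry $e'\le p$ of the next by the single entry $(p+1)e+e'$. This preserves the lexicographic order and gives vectors in $\{0,\dots,p\}\times\mathbb N^{kd}$. Their entries are at most $(p+1)(p+t\psi(t))+p$, which is bounded by a fixed function of $p+t$ of level $\ell$.

Lemma 5 gives $L<h^{p+1}(p)$, where $h$ has level $\ell+kd-1$ and is independent of $N$. If this level is at least 2, then (1) proves the claim.

In the remaining case the vector is a pair $(e_1,e_0)$. At most $p$ events split a box of dimension one. As $\psi$ is linear, each of these multiplies $1+t+e_0$ by at most a constant. All other events leave $1+t+e_0$ unchanged. Thus $\psi(L)\le2^{O(N)}$, which is below $F_2(cN)$ for a suitable $c$. ∎

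## 3 Running time for reconfiguration semantics

All networks in this section are reconfigurable. A letter is *live* if it is broadcast in some run of some network. Receptions of other letters never occur, so **we delete them from the process**. For VASS processes, the live letters are computed by Algorithm 1 of [2].

A letter is *abundant* if, for some fixed $N$, runs with $N$ nodes broadcast it arbitrarily often. Let $U$ be the set of abundant letters. The process terminates under reconfiguration exactly when $U=\emptyset$. For $X\subseteq\Sigma$, the *$X$-cost* of a path is its number of receptions of letters outside $X$.

### 3.1 Terminating processes

The first three lemmas hold for all processes.

**Lemma 8.** *For every $K$ there is an $N$ such that each local run of $U$-cost at most $K$ is performed by a node in some run with $N$ nodes.*

*Proof.* Take a distinguished node. For each abundant letter, add a fixed group of nodes that can broadcast it arbitrarily often. For each other live letter, add $K$ groups that can each broadcast it once. The groups run independently.

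Given the local run, choose for each abundant letter a run of its group with sufficiently many broadcasts of that letter. Whenever the distinguished node needs $a$, advance a suitable group to its next broadcast of $a$ and let the node receive it. Nobody receives the broadcasts of the distinguished node. ∎

In particular, $\mathrm{Cov}$ is the set of configurations covered by local runs, as shown in [2]. We next show that loops which produce each other's messages can sustain one another.

**Lemma 9.** *Let $X\subseteq U$ and $X\subseteq Y\subseteq\Sigma$. Suppose that for each $a\in Y\setminus X$ there are a word of actions $w_a$ and a constant $K_a$ such that:*

1. *$w_a$ contains $!!a$ and receives only letters of $Y$;*
2. *for every $n$, the word $w_a^n$ can be performed after some local run of $X$-cost at most $K_a$.*

*Then $Y\subseteq U$.*

*Proof.* Fix $n$. For each $a\in Y\setminus X$ and $0\le i<|w_a|$, take a node $v_{a,i}$. Assign to it a local run of $X$-cost at most $K_a$, followed by a path labelled $w_a^{n+1}$. Drive it through that local run and the next $i$ actions. By Lemma 8, the number of helpers needed is independent of $n$. Add one group for each letter of $X$, able to broadcast it arbitrarily often.

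We now perform $n$ rounds. In each round, every $v_{a,i}$ takes exactly its next action. For fixed $a$, these nodes always occupy all positions of $w_a$, so one of them is about to broadcast $a$.

We can therefore select one broadcast of each $b\in Y$ in the round, using the extra group if $b\in X$. All nodes whose action in this round is $??b$ receive that broadcast. The remaining broadcasts of the nodes $v_{a,i}$ have no receivers.

Every letter of $Y$ is broadcast at least $n$ times, and the number of nodes is independent of $n$. ∎

**Lemma 10.** *A process terminates under reconfiguration if and only if $\Sigma$ has an enumeration $a_1,\dots,a_m$ with the following property: every loop in a local run that broadcasts $a_i$ receives some $a_j$ with $j>i$.*

*Proof.* Suppose that $U=\emptyset$. By compatibility, the label of a loop can be repeated indefinitely. Lemma 9 with $X=\emptyset$ therefore shows that every nonempty $Y\subseteq\Sigma$ contains a letter $a$ such that no loop in a local run both broadcasts $a$ and receives only from $Y$. Choose $a_m$ in this way for $Y=\Sigma$, then $a_{m-1}$ for $Y=\Sigma\setminus\{a_m\}$, and so on.

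Conversely, take an infinite run, and let $i$ be largest such that $a_i$ is broadcast infinitely often. After the last broadcast of a higher letter, some node broadcasts $a_i$ infinitely often. Among the configurations from which it does so, there is an increasing pair. The loop between them violates the property. ∎

**Theorem 11.** *For every counter process with $d$ counters and $m$ letters that terminates under reconfiguration, there is a constant $c$ such that $T_{\rm rec}(N)\le F_{md+1}(cN)$ for all $N$.*

*Proof.* Enumerate $\Sigma$ by Lemma 10. For the $t$th step of a run, record the index $b_t$ of its letter, its sender $v_t$, and the configuration $s_t$ of the sender just before the step. The norm of $s_t$ is at most linear in $t$.

If $t<t'$ have the same letter and sender and $s_t\le s_{t'}$, then the sender has performed a loop that broadcasts this letter. It must have received a higher letter in between. Lemma 7 applies with $k=m$ and $\ell=1$. ∎

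### 3.2 A matching lower bound

We distribute a weak computation of the fast-growing functions, in the tradition of Mayr and Meyer [17], over teams of $m$ nodes. One team accounts for $md$ levels. Replacing exhausted teams accounts for one more.

The VASS process $P_{m,d}$ has letters $a_1,\dots,a_m$. Its states are $\mathit{seed}$, $\mathit{done}$, and the pairs $(i,j)$ with $1\le i\le m$ and $0\le j\le d$. We call $i$ the *role* of the node. The initial states are $\mathit{seed}$ and all $(i,d)$. The rules are:

- **Seed:** $\mathit{seed}\xrightarrow{!!a_1}\mathit{done}$.
- **Load:** $(i,j)\xrightarrow{??a_1}(i,j)$, adding 2 to each of the counters $1,\dots,j$.
- **Spend:** $(i,j')\xrightarrow{!!a_i}(i,j-1)$, subtracting 1 from counter $j$, for all $j'$ and all $j\ge1$.
- **Restart:** $(i,j)\xrightarrow{??a_{i'}}(i,d)$, for $i'>i$.

**Lemma 12.** *$P_{m,d}$ terminates under reconfiguration.*

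*Proof.* Give $((i,j),x)$ the rank $(x_d,\dots,x_{j+1},\omega,\dots,\omega)$ in $(\mathbb N\cup\{\omega\})^d$, ordered lexicographically. Loading preserves the rank, and spending decreases it.

In an infinite run, let $a_i$ be the highest letter broadcast infinitely often. Some node of role $i$ would spend infinitely often but restart only finitely often. This is impossible. ∎

**Theorem 13.** *For all $m,d\ge1$ and $x\ge0$, a network of $m(4x+3)+1$ nodes running $P_{m,d}$ can reach a counter value of at least $F_{md+1}(x)$. Consequently, for $N\ge4m$,*
$$T_{\rm rec}(N)\ge F_{md+1}\big(\lfloor N/(4m)\rfloor-1\big).$$

*Proof.* Put $k=md$. Take one seed and $4x+3$ *teams*, each containing one node of every role. Counter $j$ of the node of role $i$ has *height* $(i-1)d+j$.

A team is *$\ell$-ready* if, with a suitable choice of receivers, a broadcast of $a_1$ adds 2 to exactly its counters of height at most $\ell$ and changes no state. A fresh team is $k$-ready. A team becomes $\ell$-ready when it spends its counter of height $\ell+1$ while its nodes of lower roles restart.

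There are two seats, initially empty, which take turns. A turn has two parts.

1. If the team in this seat has a positive counter of height at least 2, it spends one unit of the lowest such counter. If that height is $\ell+1$, the team becomes $\ell$-ready. Otherwise a fresh team takes the seat, and $\ell=k$.
2. The team in the other seat spends its counter of height 1 down to zero, and the ready team loads on all these broadcasts. The first turn uses the broadcast of the seed instead.

Before loading, all counters of height at most $\ell$ in the ready team are zero. After turn number $t$, they therefore all equal $2^t$. Call $\ell$ the *height* of this turn and $2^t$ its *value*.

We claim the following for $1\le\ell\le k$: after a turn of height at least $\ell$ and value $n$, the next turn of height at least $\ell$ at the same seat has value at least $F_\ell(n)$.

For $\ell=1$, its value is $4n\ge F_1(n)$. Now consider a turn of height at least $\ell+1$. It leaves $n$ in the counter of height $\ell+1$. The next $n$ turns of height at least $\ell$ at this seat have height exactly $\ell$, and each decrements that counter. The following such turn has height at least $\ell+1$. By induction, its value is at least $F_\ell^{n+1}(n)=F_{\ell+1}(n)$.

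By Lemma 12 the schedule stops, and it can stop only when no fresh team is left. One seat has then received at least $2x+2$ fresh teams. Hence some turn has value at least
$$F_k^{2x+1}(2)\ge F_k^{x+1}(x)=F_{k+1}(x).$$
Emptying a counter with this value takes that many broadcasts. ∎

### 3.3 Cutoffs for VASS processes

We now fix a VASS process that need not terminate.

An *$\omega$-configuration* is an element of $Q\times(\mathbb N\cup\{\omega\})^d$. Rules act on it with $\omega+z=\omega$. Its norm is the sum of its finite entries. We write $e[n]$ for the result of replacing every $\omega$ in $e$ by $n$. To apply Lemmas 6 and 7, we record the set of $\omega$-coordinates in the finite component and set these coordinates to zero.

An *$X$-loop* is a loop that receives only letters of $X$. To *accelerate* a loop from $e$ to $e'\ge e$ is to replace by $\omega$ every entry of $e$ that is strictly larger in $e'$. An $\omega$-configuration is *$X$-reachable* if it is obtained from an initial configuration by arbitrary transitions and by accelerations of $X$-loops. These are the accelerations of Karp and Miller [14], restricted according to the letters they consume.

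A set $Y\supsetneq X$ *extends* $X$ if each $a\in Y\setminus X$ is broadcast in some $Y$-loop at some $X$-reachable $\omega$-configuration.

> **Algorithm 1** (abundant letters)
>
> 1. Set $X:=\emptyset$.
> 2. While some $Y\subseteq\Sigma$ extends $X$, set $X:=Y$.
> 3. Return $X$.

The next three lemmas show that this algorithm is effective and provide the bounds that prove it correct.

**Lemma 14.**

*(a) If $e$ is $X$-reachable, there is a $K$ such that every $e[n]$ is covered by a local run of $X$-cost at most $K$.*

*(b) There is a function $g$ of level $d$ with the following property. If a path of $X$-cost zero leads from $e$ to $f$, then some $f'\ge f$ with $\|f'\|\le g(\|e\|)$ is obtained from $e$ by transitions of $X$-cost zero and accelerations of $X$-loops.*

*Proof.* (a) Use induction on the derivation. If a rule leads from $e$ to $f$, then for large $n'$ it leads from $e[n']$ to a configuration above $f[n]$. This adds at most one to the cost. If $f$ results from accelerating an $X$-loop $\lambda$ at $e$, the same is true of $\lambda^n$, which adds nothing to the cost.

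(b) Take a shortest path $e=e_0,e_1,\dots$ of $X$-cost zero that ends above $f$. Its $\omega$-coordinates do not change, and $\|e_t\|\le\|e\|+Ct$. By Lemmas 5 and 6, with $p$ constant, its longest bad prefix has length bounded by a function of $\|e\|$ of level $d$. A bound of the same level holds for the norms in that prefix.

If this prefix is the whole path, we are done. Otherwise the next term $e_j$ satisfies $e_i\le e_j$ for some $i<j$. Minimality gives $e_i\ne e_j$. Accelerating this loop yields an $\omega$-configuration above $e_j$, of norm at most $\|e_i\|$, with more $\omega$-coordinates. Repeat the argument from there. There are at most $d$ repetitions, and level $d$ is closed under composition. ∎

A *pumping run* is a local run $\pi_1\lambda_1\cdots\pi_r\lambda_r$ with two properties. Each $\lambda_i$ begins and ends in the same state. Moreover, $\lambda_i$ has a negative effect on a counter only if some earlier $\lambda_{i'}$ has a positive effect on it.

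We use the decidability of Demri's generalized unboundedness problem [10, Theorem 3.3 in the arXiv version]. Given a VASS, a number $r$ and integer intervals $I_{ij}$, possibly unbounded, one can decide whether there is a pumping run in which the effect of each $\lambda_i$ on counter $j$ lies in $I_{ij}$.

**Lemma 15.** *It is decidable whether $Y$ extends $X$, and whether a given $e$ lies below an $X$-reachable $\omega$-configuration.*

*Proof.* Take a pumping run with $0\le r\le d$ whose factors $\lambda_i$ receive only from $X$, and follow it by any path. In the last configuration, put $\omega$ on every counter increased by some $\lambda_i$. The result is $X$-reachable, by accelerating the $\lambda_i$ in turn.

Every $X$-reachable $\omega$-configuration arises in this way. Indeed, a derivation has at most $d$ accelerations that change anything. Replace each by sufficiently many repetitions of its loop, choosing these numbers from the last loop to the first.

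Requirements that $\lambda_i$ uses or avoids certain rules are interval constraints on additional counters that count those rules.

For the first question, treat each $a\in Y\setminus X$ separately. Ask for one further factor $\lambda_{r+1}$ that broadcasts $a$ and receives only from $Y$.

For the second, try every set $J$ of counters containing the $\omega$-coordinates of $e$. For each $j\in J$, choose a factor that must increase counter $j$. Add a rule from the state of $e$ to a new state, subtracting $e_j$ from each counter $j\notin J$. Require $\lambda_{r+1}$ to use a new self-loop at that state.

Both questions are thus finite combinations of instances of Demri's problem. ∎

**Lemma 16.** *Suppose that no set extends $X$. There is a constant $c$ such that, for all $N$:*

1. *a run with $N$ nodes contains fewer than $F_{md+1}(cN)$ broadcasts of letters outside $X$;*
2. *each element of $\mathrm{Cov}(N)$ lies below an $X$-reachable $\omega$-configuration of norm less than $F_{md+1}(cN)$.*

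*Proof.* Remove letters one at a time from $Y=\Sigma$, as in Lemma 10. This gives an enumeration $a_1,\dots,a_k$ of $\Sigma\setminus X$ such that every loop at an $X$-reachable $\omega$-configuration that broadcasts $a_i$ receives some $a_j$ with $j>i$.

Take a run with $N$ nodes. Call an action *visible* if its letter is outside $X$, and let $L$ be the number of visible broadcasts.

For each node we construct a *shadow* of its local run, starting from the same initial configuration. Visible transitions are copied. Each nonempty maximal stretch of other transitions is fired from the current shadow configuration and then replaced using Lemma 14(b). At the ends of the stretches and around visible transitions, the shadow is $X$-reachable and lies above the real configuration.

After at most $t$ visible transitions and the stretch following them, the norm of the shadow is at most
$$\psi(t)=\hat g^{\,t+1}(0),\qquad\text{where }\hat g(x)=g(x+C).$$
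This function has level $\ell=d+1$. If $X=\emptyset$, there are no stretches, so we instead take $\psi$ linear and $\ell=1$. In both cases $\ell+kd\le md+1$, because $k\le m-1$ when $X\ne\emptyset$.

If $k=0$, then $L=0$ and both claims follow. Otherwise, record for each visible broadcast its index, its sender, and the shadow of the sender just before it.

Suppose two such events have the same index $i$ and sender, and their shadows have the same $\omega$-coordinates and form an increasing pair. No acceleration between them changes anything, so the shadow performs a loop that broadcasts $a_i$. This loop receives some $a_j$ with $j>i$. The replaced stretches receive only from $X$, so that reception is copied from the real run. An event with index $j$ therefore lies between the two events.

Lemma 7 gives $L<\psi(L)<F_{md+1}(cN)$. This proves the first claim, and the final shadows prove the second. ∎

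**Theorem 17.** *Consider a VASS process with $d$ counters and $m$ letters under reconfiguration. There is a constant $c$ such that, for all $N$:*

1. *a letter that is not abundant is broadcast fewer than $F_{md+1}(cN)$ times in every run with $N$ nodes;*
2. *for every $\omega$-configuration $e$, if $e[n]\in\mathrm{Cov}(N)$ for one $n\ge F_{md+1}(cN)$, then some $\mathrm{Cov}(N')$ contains $e[n']$ for all $n'$.*

*Moreover, given a VASS process, one can compute its abundant letters, decide whether it has a cutoff, and compute the least cutoff if there is one.*

*Proof.* Algorithm 1 is effective by Lemma 15 and makes at most $m$ iterations.

It maintains $X\subseteq U$. Indeed, if $\lambda$ is a loop at an $X$-reachable $f$, then $\lambda^n$ can be fired from $f[n']$ for large $n'$. Lemma 14(a) therefore supplies the hypothesis of Lemma 9. When the algorithm stops, Lemma 16(1) gives $U\subseteq X$. So it returns $U$, and claim 1 follows.

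For claim 2, Lemma 16(2) gives a $U$-reachable $f\ge e[n]$ with $\|f\|<n$. Every $\omega$-coordinate of $e$ must then be an $\omega$-coordinate of $f$, so $e\le f$. Lemmas 14(a) and 8 provide $N'$.

This argument also shows that one network covers all $e[n]$ if and only if $e$ lies below a $U$-reachable $\omega$-configuration. By Lemma 15, this is decidable.

Since $\mathrm{Cov}$ is the set covered by local runs, the Karp–Miller algorithm [14] computes a finite set $E$ of $\omega$-configurations such that $\mathrm{Cov}$ consists of the configurations below members of $E$. A cutoff exists exactly when every $e\in E$ passes the test above. To find the least one, compute $\mathrm{Cov}(1),\mathrm{Cov}(2),\dots$ by the same algorithm, since each fixed network is itself a VASS. ∎

The process $P_{m,d}$ shows that the level $md+1$ cannot be lowered in either claim.

## 4 Running time for restricted topologies

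We turn to static networks. Among the classes considered in [2], those of bounded diameter and degree are finite, so only cliques and path-bounded graphs raise an asymptotic question.

A process is *receptive* if every configuration has a transition $??a$ for every $a$. Without this assumption, an additional node can block a broadcast, and the network need not be compatible with the induced subgraph order. Throughout this section we consider receptive VASS processes.

### 4.1 Clique topologies

Groups of nodes in a clique cannot be isolated, so Lemma 9 is no longer available. We use the symmetry of the network instead. The argument applies to a slightly larger family, known as graphs of bounded neighbourhood diversity.

**Definition 18.** A graph has *at most $b$ types* if there are a map $\tau$ from its nodes to $\{1,\dots,b\}$ and a symmetric relation $\sim$ on $\{1,\dots,b\}$ such that distinct nodes $u,v$ are adjacent exactly when $\tau(u)\sim\tau(v)$.

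Cliques have one type. Fix the process, $b$ and $\sim$. A network configuration is then a finite multiset over $\{1,\dots,b\}\times S$. Order these multisets by injections that preserve types and do not decrease labels. This is a wqo by Higman's lemma. It is compatible with network steps, because the additional nodes can always receive.

Let $D$ be the set of network configurations from which there is no infinite run. It is downward closed and closed under steps. Its complement has finitely many minimal elements. Choose $M\ge1$ larger than all counter values in these elements. Then:

> $(*)$ Increasing a counter whose value is already at least $M$ preserves membership in $D$.

The constant $M$ does not depend on the number of nodes.

Put $\hat Q=Q\times(\{0,\dots,M-1\}\cup\{\omega\})^d$. Let $G$ be a graph with $N$ nodes, typed according to $\sim$, on which the process terminates. An *abstract step* on $\hat Q^N$ performs a network step and then replaces all values at least $M$ by $\omega$.

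Let $\mathcal A_G$ be the finite directed multigraph of abstract configurations reachable from initial ones. An edge $e$ records the rules taken by the nodes, and so has an effect $\mathrm{eff}(e)\in\mathbb Z^{dN}$. The size of $\mathcal A_G$ is $2^{O(N)}$. Every run on $G$ determines a walk in $\mathcal A_G$ with the same rules.

**Lemma 19.** *No nonempty closed walk in $\mathcal A_G$ has a componentwise nonnegative effect.*

*Proof.* Call a tuple $\gamma$ of $\omega$-configurations *safe* if $\gamma[n]\in D$ for every $n$. Initial configurations are safe. If a network step leads from $\gamma$ to $\gamma'$, then for large $n'$ it leads from $\gamma[n']$ to a configuration above $\gamma'[n]$. Hence steps preserve safety. By $(*)$, so does replacing values at least $M$ by $\omega$. All vertices of $\mathcal A_G$ are therefore safe.

A closed walk at $\gamma$ introduces no new $\omega$, so it can be executed from $\gamma[n]$ for large $n$. If its effect were nonnegative, it could be repeated forever. This contradicts safety. ∎

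Let $\Pi$ be the group of permutations of the nodes that preserve types. It acts on $\mathcal A_G$ by automorphisms and permutes the coordinates of effects accordingly.

Call a strongly connected subgraph $K$ *symmetric* if every $\pi\in\Pi$ that fixes some vertex of $K$ maps $K$ onto itself. Every strongly connected component of $\mathcal A_G$ is symmetric.

**Lemma 20.** *Let $K$ be a symmetric subgraph with at least one edge. There are $w_K\in\mathbb N^{dN}$ and $z_K:V(K)\to\mathbb N$ such that*
$$\delta_K(e)=z_K(\mathrm{source}(e))-z_K(\mathrm{target}(e))-w_K\cdot\mathrm{eff}(e)$$
*is nonnegative on all edges of $K$ and positive on at least one. Both $w_K$ and $z_K$ are invariant under every $\pi\in\Pi$ that preserves $K$. Their entries are at most $2^{2^{O(N)}}$.*

*Proof.* Consider the linear system asking for a flow $f$ on $K$ that is conserved at every vertex and satisfies
$$f(e)\ge1\ \text{ for all }e,\qquad \sum_e f(e)\,\mathrm{eff}(e)\ge0.$$
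A rational solution could be scaled to an integer one. Euler's theorem would then give a closed walk contradicting Lemma 19.

Farkas' lemma therefore gives $w\ge0$ and $z$ for which all the numbers $\delta(e)$ are nonnegative and their sum is positive. These conditions form a linear system of size $2^{O(N)}$ with bounded integer coefficients. By Cramer's rule and scaling, there is an integer solution with entries of absolute value at most $2^{2^{O(N)}}$.

Add a constant to make $z$ nonnegative. Finally, sum the images of $(w,z)$ under the at most $N!$ permutations preserving $K$. ∎

Fix these data for each such $K$. The *children* of $K$ are the strongly connected components left after deleting the edges with $\delta_K>0$.

Children are again symmetric. A permutation fixing a vertex of a child preserves $K$, and hence preserves $\delta_K$. It thus permutes the children and preserves the one containing that vertex.

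**Lemma 21.** *Suppose that $K_1,\dots,K_r$ are symmetric subgraphs, each has an edge, and each $K_{i+1}$ is a child of $K_i$. Then $r\le b|\hat Q|d$.*

*Proof.* Choose a closed walk in $K_i$ through an edge with $\delta_{K_i}>0$, and let $u_i$ be its effect. Summing the functions $\delta$ along it gives
$$w_{K_i}\cdot u_i<0,\qquad w_{K_j}\cdot u_i=0\quad(j<i).$$
Thus $w_{K_1},\dots,w_{K_r}$ are linearly independent.

Choose a vertex $\gamma$ of $K_r$. It belongs to every $K_i$. Partition the nodes of $G$ according to their type and their label in $\gamma$, obtaining at most $b|\hat Q|$ classes.

Exchanging two nodes of one class fixes $\gamma$. It therefore preserves every $K_i$ and every $w_{K_i}$. Each $w_{K_i}$ consequently gives the same $d$ weights to all nodes in a class. The vectors with this property form a space of dimension at most $b|\hat Q|d$. ∎

**Theorem 22.** *Let $\mathcal C$ be a class of graphs whose connected components have at most $b$ types, for a fixed $b$. If a receptive VASS process terminates on $\mathcal C$, then $T_{\mathcal C}$ has a primitive recursive bound. In particular, this holds for cliques.*

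*Proof.* Components run independently, and there are finitely many relations $\sim$. It therefore suffices to bound $T_G$ in the setting above.

Give a symmetric subgraph depth 0 if it has no edge. Otherwise, its depth is one more than the maximum depth of its children. By Lemma 21, all depths are at most $r_0=b|\hat Q|d$.

Consider a segment of a run that starts at time $t$ and whose walk stays in a symmetric subgraph $K$ with an edge. If $\gamma$ is the current abstract configuration and $x$ is the vector of real counters, then
$$z_K(\gamma)+w_K\cdot x$$
is a natural number that decreases by $\delta_K(e)$ along each edge $e$. It is initially at most $2^{2^{O(N)}}(1+CNt)$. This bounds the number of steps with $\delta_K>0$. Between two such steps, the walk changes child fewer than $|V(\mathcal A_G)|$ times.

Hence there is a function $\eta$ of level 2, independent of $G$ and $K$, such that the segment consists of at most $\eta(N+t)$ pieces inside children of $K$, joined by single steps. We may also assume that $\eta(N)\ge|V(\mathcal A_G)|$.

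Put $f_0(x)=x+1$ and $f_{r+1}(x)=f_r^{\eta(x)}(x)$. By induction on $r$, a segment from time $t$ to time $t'$ inside a symmetric subgraph of depth at most $r$ satisfies $N+t'<f_r(N+t)$.

A whole run visits at most $\eta(N)$ strongly connected components of $\mathcal A_G$. Thus $T_G<f_{r_0+1}(N)$. Since $r_0$ is independent of $N$, this function has a fixed finite level. ∎

No single level works for all processes. Add to $P_{m,d}$, for every state and letter, a reception that changes nothing. The resulting process is receptive, and its runs on cliques are the reconfigurable runs of $P_{m,d}$.

### 4.2 Bounded path topologies

A graph is *$k$-path-bounded* if each of its simple paths has at most $k$ edges. The case $k\le3$ reduces to the previous subsection.

**Lemma 23.** *A connected 3-path-bounded graph has at most 20 types.*

*Proof.* Any two disjoint edges are joined by an edge. Otherwise, a shortest path between them would extend to a path with at least four edges. Three disjoint edges, with the second joined to both others, would also give such a path.

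A maximal matching therefore has at most four endpoints, and these meet every edge. Give each endpoint its own type, and classify the other nodes by their neighbourhoods. This uses at most $4+2^4$ types. ∎

For $k=4$, the children of the root of a tree can be distinguished by their numbers of leaves. We use these numbers as priorities: a node that spends one unit of its counter allows nodes with more leaves to refill theirs.

The process $P_*$ has two counters $x,y$ and three kinds of nodes: *hubs*, *workers* and *leaves*. Their initial states are $H_0$, $W_0$ and $L_0$. The initial messages select a unique parent, in the spirit of the handshakes of [8].

| Kind | Rule | Update |
|---|---|---|
| hub | $H_0\xrightarrow{!!\mathit{hub}}H_3$, $\quad H_3\xrightarrow{??\mathit{work}}H_3$, $\quad H_3\xrightarrow{!!\mathit{start}}H_1$ | $x+1$ |
| hub | $H_1\xrightarrow{!!\mathit{beat}}H_1$, $\quad H_2\xrightarrow{!!\mathit{load}}H_2$ | $x-1,\ y+1$ |
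| hub | $H_1\xrightarrow{??\mathit{pay}}H_2$, $\quad H_2\xrightarrow{!!\mathit{beat}}H_3$ | none |
| hub | $H_3\xrightarrow{!!\mathit{beat}}H_3$ | $x+1,\ y-1$ |
| worker | $W_0\xrightarrow{??\mathit{hub}}W_1$, $\quad Z\xrightarrow{??\mathit{start}}O$, $\quad O\xrightarrow{!!\mathit{open}}A$ | none |
| worker | $A\xrightarrow{??\mathit{beat}}B$, $\quad B\xrightarrow{??\mathit{tick}}A$, $\quad A\xrightarrow{??\mathit{beat}}Z$ | none |
| worker | $Z\xrightarrow{??\mathit{beat}}Z$, $\quad Z\xrightarrow{??\mathit{load}}Z$ | none |
| worker | $W_1\xrightarrow{!!\mathit{work}}Z$, $\quad A\xrightarrow{??\mathit{load}}A$ | $x+1$ |
| worker | $Z\xrightarrow{!!\mathit{pay}}Z$ | $x-1$ |
| leaf | $L_0\xrightarrow{??\mathit{work}}L_1$, $\quad L_1\xrightarrow{??\mathit{open}}L_2$, $\quad L_2\xrightarrow{!!\mathit{tick}}L_1$ | none |

A kind *listens to* the letters that it receives somewhere in the table. It receives all other letters without any change. If a node receives a letter to which it listens, in a state with no listed reception of that letter, it *dies*. That is, it enters a state that ignores all letters and never broadcasts. With these conventions, $P_*$ is receptive.

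**Lemma 24.** *$P_*$ terminates on every finite graph.*

*Proof.* The first broadcast of a hub is $\mathit{hub}$, and a worker that hears this letter twice dies. Hence a living worker that has left $W_0$ has heard exactly one hub, which we call its *parent*. If a hub has broadcast $\mathit{hub}$ and later hears a worker, it is the parent of that worker. The letter $\mathit{work}$ gives the same properties between workers and leaves.

Suppose there is an infinite run. Pass to a suffix in which no node dies and neither $\mathit{hub}$ nor $\mathit{work}$ is broadcast. For each living worker $u$, the number $r(u)$ of living leaves with parent $u$ is now constant.

Some hub broadcasts infinitely often. Otherwise, workers would open and pay only finitely often, and then leaves would tick only finitely often. The self-loops still available to this hub each decrement a counter. It therefore cycles through $H_1,H_2,H_3$ infinitely often.

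Call the interval between two consecutive broadcasts of $\mathit{start}$ by this hub a *round*. Exactly one of its workers pays in each round. After discarding finitely many rounds, every worker that pays in a round does so infinitely often.

Among these workers, choose $u$ with $r(u)$ least. In some round, $u$ receives $\mathit{load}$ in state $A$. Let $v$ pay in that round, and let $j$ be the number of beats in the round before the payment. Both workers have broadcast $\mathit{open}$ in this round, before the first beat.

Since $u$ is in $A$, it has heard $j$ ticks since opening. They come from distinct leaves, so $r(u)\ge j$.

The worker $v$ entered $Z$ after at most $j-1$ ticks. It hears no further tick before opening again, because a tick would kill it in $Z$ or $O$. When it opens again, none of its leaves is still in $L_2$, because that leaf would die. All its living leaves have therefore ticked, and $r(v)\le j-1$.

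This contradicts the choice of $u$. ∎

**Lemma 25.** *For every $J\ge1$, the process $P_*$ has a run of length at least $F_J(1)$ on a tree of height at most 2 with at most $J^2+1$ nodes.*

*Proof.* Take a hub adjacent to workers $u_1,\dots,u_J$, and give $u_j$ exactly $J-j$ leaves. The hub broadcasts $\mathit{hub}$, and every worker broadcasts $\mathit{work}$. Each worker now holds 1, and the hub has $x=J+1$.

As long as some worker holds a positive value, we perform a round. In round $t\ge1$, let $u_j$ be the worker of least index with a positive value.

1. The hub broadcasts $\mathit{start}$, after which it has $x=J+1+t$ and $y=0$. All workers open.
2. The hub makes $J-j+1$ beats. At each beat, every worker with a leaf in $L_2$ moves to $B$ and then hears one tick. The other workers move to, or stay in, $Z$. Exactly $u_1,\dots,u_{j-1}$ end in $A$.
3. The worker $u_j$ pays. The hub then loads until its counter $x$ is zero, which takes $t+j\ge t+1$ broadcasts.
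4. The hub moves to $H_3$ and transfers $y$ back to $x$. Workers answer these beats as in step 2. There are more than $J$ beats, so all workers end in $Z$ and all leaves in $L_1$.

The round decrements $u_j$ and leaves at least $t+1$ in each of $u_1,\dots,u_{j-1}$.

Let *stage $t$* be the moment after $t-1$ rounds. We claim that if $u_1,\dots,u_j$ each hold at least $t$ at stage $t$, then the first stage $t'\ge t$ at which they all hold zero satisfies $t'+1\ge F_j(t)$.

For $j=0$ we have $t'=t$. For $j+1$, the worker $u_{j+1}$ must pay at least $t$ times. It pays only when $u_1,\dots,u_j$ hold zero, and each payment restores the hypothesis for these workers at the next stage. The claim for $j$ therefore applies at least $t+1$ times in succession. This gives $t'+1\ge F_j^{t+1}(t)=F_{j+1}(t)$.

Taking $t=1$ and $j=J$ gives at least $F_J(1)-2$ rounds. At least two broadcasts precede them. ∎

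**Theorem 26.** *Let $\mathcal C_k$ be the class of $k$-path-bounded graphs.*

1. *If $k\le3$, then $T_{\mathcal C_k}$ has a primitive recursive bound for every receptive VASS process that terminates on $\mathcal C_k$.*
2. *There is a receptive VASS process with two counters, terminating on all finite graphs, for which $T_{\mathcal C_k}$ has no primitive recursive bound for any $k\ge4$.*

*Proof.* The first claim follows from Lemma 23 and Theorem 22.

For the second, take $P_*$, which terminates by Lemma 24. Trees of height at most 2 are 4-path-bounded. Since $F_{J-1}(1)\ge J$, Lemma 25 gives
$$T_{\mathcal C_k}(J^2+1)\ge F_J(1)=F_{J-1}(F_{J-1}(1))\ge F_{J-1}(J).$$
The right-hand side has no primitive recursive bound. ∎

## 5 Conclusion

A network of $N$ counter processes has a dimension that grows with $N$, but its anonymous nodes cannot always exploit it. Under reconfiguration, terminating counter processes reach level $md+1$ and no higher. For VASS processes, the same level separates bounded from unbounded behaviour, and the existence of a cutoff is decidable. For terminating receptive VASS processes on static topologies, running times have primitive recursive bounds on cliques and 3-path-bounded graphs, whereas trees of height 2 allow Ackermannian growth.

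Two questions remain open. Our proof for cliques obtains the constant $M$ from a finite basis and gives no way to compute the level for a given process. We also do not know exactly which hereditary classes of topologies satisfy the conclusion of Theorem 22.
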